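\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\mb}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof That Subgradient Descent\\ Learns Orthogonal Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Jiang and Sun proved that randomly initialized subgradient descent on an $\ell_1$ objective recovers an orthogonal dictionary from Bernoulli-Gaussian samples. We give a short, elementary and self-contained proof, for the same algorithm and step sizes. It follows one number, the ratio of the second largest to the largest coordinate of the iterate in the dictionary basis. A single recursion for this ratio shows both that the iterates stay in their basin and that they converge. The recursion needs only scalar concentration, which comes from counting sign patterns. In dimension $n$ and at sparsity level $\theta$, the proof also lowers the sample requirement from $\theta^{-2}n^4\log^3 n$ to $\theta^{2}n^4\log^3 n$, and it applies to the last iterate.
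\end{abstract}

\section{Introduction}
In orthogonal dictionary learning one observes $\mb y_i=\mb A\mb x_i$ for $i=1,\dots,m$, where $\mb A\in\R^{n\times n}$ is an unknown orthogonal matrix and the $\mb x_i$ are unknown sparse vectors. The task is to find the columns $\mb a_1,\dots,\mb a_n$ of $\mb A$. Each column is orthogonal to many of the samples, which suggests the problem
\begin{equation}\label{eq:problem}
\text{minimize}\quad f(\mb q)\doteq\frac1m\sum_{i=1}^m|\mb q^\top\mb y_i|\qquad\text{subject to}\quad\|\mb q\|=1.
\end{equation}
A natural method for it is Riemannian subgradient descent (see Section~\ref{sec:prelim}):
\begin{equation}\label{eq:rsd}
\mb q^{(k)}=\frac{\mb q^{(k-1)}-\eta^{(k)}\mb v^{(k)}}{\|\mb q^{(k-1)}-\eta^{(k)}\mb v^{(k)}\|},\qquad \mb v^{(k)}\in\partial_Rf(\mb q^{(k-1)}),\quad k=1,2,\dots
\end{equation}

\citet{BJS} showed that $O(n\log n)$ randomly initialized runs of \eqref{eq:rsd} recover $\mb A$, even when a constant fraction of the coefficients are nonzero. Their proof rests on two geometric inequalities. The first compares pairs of coordinates and keeps the iterates in a good region. The second is radial and drives the objective value down; a sharpness estimate then converts values into distances. Both inequalities pass from the population to the sample through uniform convergence of random sets in the Hausdorff distance, proved by covering the sphere in a specially constructed metric.

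\subsection{Our contribution}
We give a direct proof of the following strengthening of their theorem.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let the coefficients be Bernoulli-Gaussian with parameter $\theta\in[1/n,1/2]$, and let $m\ge C\theta^2n^4\log^3n$. With high probability, $O(n\log n)$ randomly initialized runs of \eqref{eq:rsd}, of $O(n^4\eps^{-8/3})$ steps each, find every column of $\mb A$ up to sign and error $\eps$.
\end{theorem}

The main observation is that the radial inequality is unnecessary. Take $\mb A=\mb I$, suppose that $q_n$ is the dominant coordinate, and consider the ratios $q_j/q_n$ for $j<n$. Every ratio of more than half the maximal size moves toward zero, at a speed that stays bounded below \emph{however close $\mb q$ is to the solution}. The other ratios cannot catch up in one step unless all are already tiny. Hence the maximal ratio decreases all the way from the random starting point to the scale of the step size.

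This removes the population curvature analysis, the separate invariance argument, and the detour through objective values in the convergence proof. It also simplifies the probability. We need accurate subgradients only one coordinate at a time, and only in coordinates where $q_j\ne0$. There the population objective has an ordinary partial derivative, so random sets do not arise, and a union bound over sign patterns replaces the covering and chaining arguments. Finally, one use of Jensen's inequality replaces the computation of the volume of the good region. No result from the literature is assumed beyond textbook probability and calculus.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:result} states the theorem and its components. The two central steps are proved in full in Section~\ref{sec:highlights}. The remaining calculations are in the appendix.

\subsection{Related work}
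\paragraph{Dictionary learning}
Recovery of square dictionaries in this model goes back to \citet{SWW} for very sparse coefficients and to \citet{SQW} for constant $\theta$. Our good sets, and the comparison of each coordinate with the dominant one, come from the analysis of a smoothed objective by \citet{GBW}, and were used for \eqref{eq:problem} by \citet{BJS}. Both papers show that the coordinate ratio improves away from the solution, and both use another argument to reach the solution. The identity \eqref{eq:pair} and the concluding coupon collector argument are those of \citet{BJS}. Coordinate ratios are also a familiar potential for the tensor power method \citep{AGHKT}. Recently, \citet{CMNPT} studied the amplification of a leading coordinate for a different dictionary learning algorithm and data model.

\paragraph{Subgradient methods on manifolds}
\citet{ZDTRV} abstracted the radial inequality into a regularity condition, and derived linear convergence from it for geometrically decaying steps. \citet{LCDQZS} obtained local linear rates under sharpness and weak convexity. \citet{WZD} rederived a local form of the radial inequality for the population objective within a general framework. These works build on radial or sharpness estimates, and our convergence argument uses neither.

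\paragraph{Uniform convergence of subgradients}
\citet{Ruan} reduced uniform Hausdorff convergence of subdifferentials of weakly convex functions to convergence of a single selection, and bounded the latter by chaining and VC dimension. This gives a general alternative to the covering argument of \citet{BJS}, though not to the rest of their proof. Our coordinatewise statement needs less. Its proof is the classical symmetrization and counting argument of \citet{VC}, with a hyperplane count as in \citet{Cover}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Problem setup}
As in \citet{BJS}, we take $n\ge3$ and $\theta\in[1/n,1/2]$. The entries $x_{ij}$ of the vectors $\mb x_i$ are independent. Each is the product of a Bernoulli$(\theta)$ variable and an independent standard Gaussian. We write $\mb x$ for a generic vector with this law and $\Omega\subset[n]$ for its support. The inequalities $\theta n\ge1$ and $1\le\log n\le\sqrt n$ are used without comment.

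\paragraph{First-order geometry}
The function $f$ is a seminorm on $\R^n$. Its subdifferential $\partial f(\mb q)$ consists of the vectors
\[
\mb g=\frac1m\sum_{i=1}^ms_i\mb y_i,\qquad s_i=\sign(\mb q^\top\mb y_i)\ \text{ if }\mb q^\top\mb y_i\neq0,\qquad s_i\in[-1,1]\ \text{ otherwise}.
\]
Thus $\mb q^\top\mb g=f(\mb q)$, $\partial f(-\mb q)=-\partial f(\mb q)$, and $\partial f(t\mb q)=\partial f(\mb q)$ for $t>0$. For a unit vector $\mb q$, the Riemannian subdifferential is $\partial_Rf(\mb q)=(\mb I-\mb q\mb q^\top)\partial f(\mb q)$. All our results hold for every choice of subgradients in \eqref{eq:rsd}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\mb e_j$ for the standard basis vectors. The vector $\mb q_\Omega$ keeps the coordinates of $\mb q$ in $\Omega$, and $\mb q_{-i}$ omits coordinate $i$. We set $\kappa\doteq\sqrt{2/\pi}<0.8$. The letters $C,c$ denote positive universal constants.

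\section{Main Result}\label{sec:result}
Fix $\gamma\in[1,2]$ and use the step sizes
\begin{equation}\label{eq:steps}
\eta^{(k)}=\frac{\gamma\,k^{-3/8}}{100\sqrt n}.
\end{equation}
The schedule stated by \citet{BJS} is $\gamma=1$. Their proofs rescale $f$, which amounts to $\gamma=\sqrt{\pi/2}$.

\begin{theorem}[Recovery of the dictionary]\label{thm:main}
Let $\eps\in(0,1)$ and
\[
m\ge C\theta^2n^4\log^3n,\qquad R\ge16\,n\log n,\qquad K\ge Cn^4\eps^{-8/3}.
\]
Run $K$ steps of \eqref{eq:rsd} from each of $R$ independent uniform points of $\Sph$. With probability at least
\[
1-\exp\left(-cm\theta^{-2}n^{-3}\log^{-2}n\right)-\exp\left(-R/(16n)\right),
\]
the following hold.
\begin{enumerate}
\item[(a)] For every $i\in[n]$, the last iterate of some run is within $\eps$ of $\mb a_i$ or $-\mb a_i$.
\item[(b)] Let each run return either its last iterate or an iterate of least objective value. From the $R$ returned vectors, the pruning rule of Section~\ref{sec:all} selects $\widehat{\mb a}_1,\dots,\widehat{\mb a}_n$ which, after reordering and changing signs, satisfy $\|\widehat{\mb a}_i-\mb a_i\|\le\eps$ for all $i$.
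\end{enumerate}
\end{theorem}

Theorem 3.1 of \citet{BJS} assumes $m\ge C\theta^{-2}n^4\log^3n$, allows failure probability $\exp(-cm\theta^3n^{-3}\log^{-3}m)+\exp(-cR/n)$, and uses $CR\,\theta^{-16/3}\eps^{-8/3}n^4\log^{8/3}n$ iterations in total. It follows from Theorem~\ref{thm:main} with $K=\lceil Cn^4\eps^{-8/3}\rceil$, because $\theta\le1$ and $m\ge n\ge3$. Their proof concludes, as (a) does, that every column is found by some run. Part (b) is a supplement that covers their use of the best iterate and also identifies the successful runs from the data.

The proof has four steps.
\begin{enumerate}
\item For the population objective, the large coordinate ratios drift toward zero (Section~\ref{sec:pop}).
\item In the relevant coordinates, the sampling error is smaller than this drift (Section~\ref{sec:emp}).
\item The maximal ratio therefore obeys a scalar recursion, which gives convergence (Section~\ref{sec:one}).
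\item For each column, a random start is good with probability at least $1/(8n)$ (Section~\ref{sec:all}).
\end{enumerate}

\paragraph{Reduction to the identity dictionary}
The substitution $\mb q\mapsto\mb A^\top\mb q$ preserves distances and the uniform law. It turns \eqref{eq:rsd} into the same iteration for the data $\mb x_i$. We therefore assume $\mb A=\mb I$.

\subsection{Drift of the population objective}\label{sec:pop}
Given $\Omega$, the variable $\mb q^\top\mb x$ is a centered Gaussian with variance $\|\mb q_\Omega\|^2$. Hence $F(\mb q)\doteq\E f(\mb q)=\kappa\,\E\|\mb q_\Omega\|$. Wherever $q_j\ne0$, this finite sum has the partial derivative
\begin{equation}\label{eq:G}
G_j(\mb q)\doteq\frac{\partial F}{\partial q_j}(\mb q)=\kappa\,q_j\,\E\,\frac{\ind{j\in\Omega}}{\|\mb q_\Omega\|},
\end{equation}
with the convention $0/0=0$. Define the threshold, the good sets and the tolerance by
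\[
\rho_*\doteq\Big(1+\frac1{\log n}\Big)^{-1/2},\qquad
\mc S^{(i)}\doteq\{\mb q\in\Sph:\|\mb q_{-i}\|_\infty\le\rho_*|q_i|\},\qquad
\delta\doteq\frac{\theta}{250\,(\theta n)^{3/2}\log n}.
\]
Note that $1/2<\rho_*<1$, $1-\rho_*^2\ge1/(2\log n)$ and $\delta\le\theta/250$.

\begin{lemma}[Large ratios drift toward zero]\label{lem:drift}
Let $\mb w\in\R^n$ have $w_n=1$ and $\rho\doteq\|\mb w_{-n}\|_\infty\le\rho_*$. For every $j<n$ with $|w_j|>\rho/2$,
\[
\sign(w_j)\big(G_j(\mb w)-w_jG_n(\mb w)\big)\ge4\delta.
\]
\end{lemma}
It is essential that this bound does not degrade as $\rho\to0$. This is why a fixed sample gives arbitrarily high accuracy.

\subsection{Subgradients of the empirical objective}\label{sec:emp}
Let $\mc E$ be the event that
\begin{equation}\label{eq:event}
|g_j-G_j(\mb q)|\le\delta\qquad\text{for all }j\in[n],\text{ all }\mb q\in\R^n\text{ with }q_j\ne0,\text{ and all }\mb g\in\partial f(\mb q).
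\end{equation}

\begin{proposition}[Coordinatewise concentration]\label{prop:conc}
If $m\ge C\theta^2n^4\log^3n$, then $\mc E$ has probability at least $1-\exp(-cm\theta^{-2}n^{-3}\log^{-2}n)$.
\end{proposition}

We use no other property of the data. At $\mb q=\mb e_j$, condition \eqref{eq:event} reads $|f(\mb e_j)-\kappa\theta|\le\delta$. So on $\mc E$, every subgradient $\mb g$ at every point satisfies
\begin{equation}\label{eq:bounded}
|g_j|\le\frac1m\sum_{i=1}^m|x_{ij}|=f(\mb e_j)\le\theta\le\frac12\qquad\text{for all }j\in[n].
\end{equation}

\subsection{Finding one basis vector}\label{sec:one}
Condition \eqref{eq:event} treats all coordinates alike, and $f$ is even. It therefore suffices to consider points of $\mc S^{(n)}$ with $q_n>0$. We call this set $\mc S^{(n+)}$, and we track
\[
\rho(\mb q)\doteq\|\mb q_{-n}\|_\infty/q_n.
\]

\begin{lemma}[One step]\label{lem:step}
Assume $\mc E$. Let $\mb q^+$ be the result of one step of size $0<\eta\le1/(50\sqrt n)$ from $\mb q\in\mc S^{(n+)}$. Then $\mb q^+\in\mc S^{(n+)}$ and
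\begin{equation}\label{eq:recursion}
\rho(\mb q^+)\le\max\big\{\rho(\mb q)-\delta\eta,\ 6\sqrt n\,\eta\big\}.
\end{equation}
\end{lemma}

\begin{theorem}[One run]\label{thm:one}
Assume $\mc E$, let $\mb q^{(0)}\in\mc S^{(n+)}$, and use the steps \eqref{eq:steps}. Then all iterates lie in $\mc S^{(n+)}$. For every $K\ge K_0\doteq(200\sqrt n/\delta)^{8/5}$,
\[
\rho(\mb q^{(K)})\le\tfrac14K^{-3/8}\qquad\text{and}\qquad\|\mb q^{(K)}-\mb e_n\|\le\sqrt n\,K^{-3/8}.
\]
\end{theorem}

\subsection{Recovering all basis vectors}\label{sec:all}
\begin{lemma}[Random initialization]\label{lem:init}
For each $i$, a uniform point of $\Sph$ lies in $\mc S^{(i)}$ with probability at least $1/(8n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The probability that some $\mc S^{(i)}$ contains none of the starting points is at most $ne^{-R/(8n)}\le e^{-R/(16n)}$. Suppose that each contains one and that $\mc E$ holds. By Proposition~\ref{prop:conc}, this has the required probability. For large $C$ we have $K\ge Cn^4\ge(50000\sqrt\theta\,n^2\log n)^{8/5}=K_0$ and $\sqrt nK^{-3/8}\le\eps$. Now apply Theorem~\ref{thm:one} in each $\mc S^{(i)}$.
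\end{proof}

\paragraph{Pruning}
The rule in part (b) repeats the following $n$ times: pick a remaining vector $\mb q$ of least objective value, and delete all vectors within distance $2/3$ of $\mb q$ or $-\mb q$. Appendix~\ref{app:prune} shows that it succeeds on the event just used.

\section{Proof Highlights}\label{sec:highlights}

\subsection{Counting sign patterns: proof of Proposition~\ref{prop:conc}}
Let $N(m,n)$ be the largest number of patterns in $\{-,0,+\}^m$ that the signs of $m$ linear forms can take on $\R^n$. The points with a given pattern form a convex cell. A further nonzero form splits a cell into at most three, and splits it only if the cell meets its kernel. Hence
\[
N(m,n)\le N(m-1,n)+2N(m-1,n-1).
\]
Since $N(0,n)=N(m,0)=1$, induction gives $N(m,n)\le(2m+1)^n$.

Fix $j$. Let $\phi_{\mb q}(\mb x)$ be the right derivative of $|\mb q^\top\mb x|$ with respect to $q_j$. It equals $\sign(\mb q^\top\mb x)x_j$ if $\mb q^\top\mb x\neq0$, and $|x_j|$ otherwise. Every $\mb g\in\partial f(\mb q)$ satisfies $g_j\le\frac1m\sum_i\phi_{\mb q}(\mb x_i)$. If $q_j\neq0$, then $\E\phi_{\mb q}(\mb x)=G_j(\mb q)$ by dominated convergence. So we bound\footnote{The suprema here are of jointly Borel functions, so they are measurable on the completed probability space.}
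\[
Z_j\doteq\sup_{\mb q:\,q_j\ne0}\ \sum_{i=1}^m\big(\phi_{\mb q}(\mb x_i)-\E\phi_{\mb q}(\mb x)\big).
\]

Put $\lambda=\delta/(8\theta)\le1/8$. Let $\mb x_i'$ be independent copies of the samples, and let $\sigma_i$ be independent uniform signs. Then
\[
\E e^{\lambda Z_j}
\le\E\sup_{\mb q}\exp\Big(\lambda\sum_i\sigma_i\big(\phi_{\mb q}(\mb x_i)-\phi_{\mb q}(\mb x_i')\big)\Big)
\le\E\sup_{\mb q}\exp\Big(2\lambda\sum_i\sigma_i\phi_{\mb q}(\mb x_i)\Big).
\]
The first step uses Jensen's inequality and the exchangeability of $\mb x_i$ and $\mb x_i'$. The second uses $e^{a-b}\le(e^{2a}+e^{-2b})/2$.

Given the samples, the vector $(\phi_{\mb q}(\mb x_i))_{i\le m}$ takes at most $(2m+1)^n$ values as $\mb q$ varies, and its entries are $\pm x_{ij}$. Bound the supremum by the sum over these values. Averaging over the signs and then over the samples gives
\[
\E e^{\lambda Z_j}\le(2m+1)^n\,\E\prod_i\cosh(2\lambda x_{ij})
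=(2m+1)^n\big(1-\theta+\theta e^{2\lambda^2}\big)^m
\le(2m+1)^ne^{4\theta\lambda^2m}.
\]
By Markov's inequality, $\Prob[Z_j>m\delta]\le(2m+1)^ne^{-m/M}$, where $M\doteq16\theta/\delta^2=10^6\theta^2n^3\log^2n$.

If $Z_j\le m\delta$ for all $j$, then $g_j\le G_j(\mb q)+\delta$ throughout \eqref{eq:event}. Replacing $(\mb q,\mb g)$ by $(-\mb q,-\mb g)$ gives the matching lower bound. Thus
\[
\Prob[\mc E^c]\le n(2m+1)^ne^{-m/M}\le e^{-m/(2M)}\qquad\text{provided}\qquad\frac m{\log(2m+1)}\ge4nM.
\]
The last fraction increases with $m$. At $m=C\theta^2n^4\log^3n$ we have $\log(2m+1)\le(7+\log(3C))\log n$, so the proviso holds when $C$ is large.\qed

\subsection{Descent of the maximal ratio: proof of Lemma~\ref{lem:step}}
Let $\mb w=\mb q/q_n$ and $\rho=\rho(\mb q)$. The step uses $\mb v=\mb g-f(\mb q)\mb q$ for some $\mb g\in\partial f(\mb q)=\partial f(\mb w)$. By \eqref{eq:bounded}, $v_n\le g_n\le1/2$ and $|v_n|\le\|\mb g\|\le\sqrt n/2$. Since $q_n\ge1/\sqrt n$, the number $D\doteq q_n-\eta v_n$ lies in $[1/(2\sqrt n),2]$. In particular $q_n^+>0$.

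Normalization does not change ratios, so $\mb w^+\doteq\mb q^+/q_n^+$ is given by
\[
\mb w^+=\frac{\mb q-\eta\mb v}{D}=\mb w-\frac\eta D(\mb v-v_n\mb w)=\mb w-\frac\eta D(\mb g-g_n\mb w).
\]
As $\|\mb g-g_n\mb w\|_\infty\le1$, each coordinate moves by at most $s\doteq2\sqrt n\,\eta$. Now fix $j<n$.
\begin{itemize}
\item Suppose $|w_j|>\rho/2$. Lemma~\ref{lem:drift} and \eqref{eq:event} give $\sign(w_j)(g_j-g_nw_j)\ge4\delta-2\delta=2\delta$. So $w_j$ moves in the direction of zero by at least $\delta\eta$ and at most $s$. Allowing for overshoot, $|w_j^+|\le\max\{\rho-\delta\eta,\,s\}$.
\item Suppose $|w_j|\le\rho/2$. Then $|w_j^+|\le\rho/2+s$, which is the average of $\rho-s$ and $3s$. Since $s\ge\delta\eta$, we get $|w_j^+|\le\max\{\rho-\delta\eta,\,3s\}$.
\end{itemize}
This proves \eqref{eq:recursion}. Because $3s\le0.12<\rho_*$, it also gives $\mb q^+\in\mc S^{(n+)}$.\qed

\section{Discussion}
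\paragraph{Other step sizes}
Lemma~\ref{lem:step} is not tied to the schedule \eqref{eq:steps}. For example, take $\eta^{(k)}=\beta^{k-1}/(100\sqrt n)$ with $\beta=1-\delta/(100\sqrt n)$. On $\mc E$, induction in \eqref{eq:recursion} gives $\rho(\mb q^{(k)})\le\beta^k$ from any start in $\mc S^{(n+)}$. This is a linear rate of the kind obtained by \citet{ZDTRV}.

\paragraph{Sample complexity}
Our requirement is of order $n^2\log^3n$ when $\theta$ is of order $1/n$, but remains $n^4\log^3n$ for constant $\theta$. The simulations of \citet{BJS} suggest that about $n^2$ samples suffice there too. We do not close this gap. The event $\mc E$ controls every point of the sphere at the accuracy required by the weakest drift, which may be much more than a typical trajectory needs.

\appendix

\section{Proofs for Section~\ref{sec:pop}}
\subsection{Proof of Lemma~\ref{lem:drift}}
Let $S=\|\mb w_{\Omega\setminus\{j,n\}}\|^2$, $a=\sqrt{w_j^2+S}$ and $b=\sqrt{1+S}$. By \eqref{eq:G},
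\begin{equation}\label{eq:pair}
\sign(w_j)\big(G_j(\mb w)-w_jG_n(\mb w)\big)
=\kappa|w_j|\,\E\,\frac{\ind{j\in\Omega}-\ind{n\in\Omega}}{\|\mb w_\Omega\|}
=\kappa\theta(1-\theta)|w_j|\,\E\Big[\frac1a-\frac1b\Big],
\end{equation}
because only supports containing exactly one of $j$ and $n$ contribute. Since $a\le b$ and $b^2-a^2\ge1-\rho_*^2$,
\[
\frac1a-\frac1b=\frac{b^2-a^2}{ab(a+b)}\ge\frac1{4\log n}\cdot\frac1{ab^2}.
\]
As a function of $S$, the quantity $1/(ab^2)=(w_j^2+S)^{-1/2}(1+S)^{-1}$ is log-convex, hence convex. From $\E S\le\theta n\rho^2$ we get $w_j^2+\E S\le2\theta n\rho^2$ and $1+\E S\le2\theta n$. Jensen's inequality therefore gives $\E[1/(ab^2)]\ge\rho^{-1}(2\theta n)^{-3/2}$. So \eqref{eq:pair} is at least
\[
\kappa\cdot\frac\theta2\cdot\frac\rho2\cdot\frac1{4\log n}\cdot\frac1{\rho\,(2\theta n)^{3/2}}=\frac{250}{32\sqrt\pi}\,\delta\ge4\delta,
\]
as claimed.\qed

\section{Proofs for Section~\ref{sec:one}}
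\subsection{Proof of Theorem~\ref{thm:one}}
Every step size is at most $1/(50\sqrt n)$, so Lemma~\ref{lem:step} applies at every step. There are at least $K/2$ indices $k\in(K/2,K]$, and each has $\eta^{(K)}\le\eta^{(k)}\le2\eta^{(K)}$. Applying \eqref{eq:recursion} at these indices gives
\[
\rho(\mb q^{(K)})\le\max\big\{1-\tfrac12K\delta\eta^{(K)},\ 12\sqrt n\,\eta^{(K)}\big\}.
\]
The first entry is nonpositive when $K\ge K_0$, and the second is at most $K^{-3/8}/4$. Finally, on $\mc S^{(n+)}$ we have $\|\mb q-\mb e_n\|^2=2(1-q_n)\le2\|\mb q_{-n}\|^2\le2n\rho(\mb q)^2$.\qed

\section{Proofs for Section~\ref{sec:all}}
\subsection{Proof of Lemma~\ref{lem:init}}
Write the point as $\mb z/\|\mb z\|$ with $\mb z$ standard Gaussian, and let $T(t)=\Prob[|z_1|>t]$. Polar coordinates for $(z_1,z_2)$ give the formula of \citet{Craig},
\[
T(t)=\E\exp\Big(-\frac{t^2}{2\cos^2\varphi}\Big),\qquad\varphi\text{ uniform on }[0,2\pi].
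\]
Choose $t$ with $T(t)=1/n$, and let $p=\rho_*^{-2}=1+1/\log n$. By Jensen's inequality, $T(t/\rho_*)\ge T(t)^p=1/(en)$. The point lies in $\mc S^{(i)}$ whenever $|z_i|>t/\rho_*$ and $|z_j|\le t$ for all $j\ne i$. This has probability at least $(en)^{-1}(1-1/n)^{n-1}\ge1/(e^2n)\ge1/(8n)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:prune}
We work on the event used for part (a). Put $\mu=\sqrt{\theta/n}$, so that $\delta\le\mu/250$.

\paragraph{Small values certify accuracy}
We claim that for every $\mb q\in\Sph$, with $\mb e$ a nearest signed basis vector,
\begin{equation}\label{eq:sharp}
f(\mb q)-f(\mb e)\ge\frac\mu{40}\|\mb q-\mb e\|_1\ge\frac\mu{40}\|\mb q-\mb e\|.
\end{equation}
A local estimate of this type appears in \citet[Appendix C]{BJS}.

We may take $\mb e=\mb e_n$. Then $q_j^2\le1/2$ for $j<n$, and $\|\mb q-\mb e\|_1\le2\|\mb q_{-n}\|_1$ because $\|\mb q\|_1\ge1$. Let $u=\|\mb q_\Omega\|\in[0,1]$. Since $\E u^2=\theta$, we have $F(\mb q)-F(\mb e)=\kappa\E[u-u^2]\ge\frac\kappa2\E[u(1-u^2)]$. Now use $u\ge\|\mb q_\Omega\|_1/\sqrt{|\Omega|}$ and $1-u^2=\sum_{l\notin\Omega}q_l^2$, and then Jensen's inequality:
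\begin{align*}
F(\mb q)-F(\mb e)
&\ge\frac\kappa2\sum_{j\ne l}|q_j|\,q_l^2\;\E\,\frac{\ind{j\in\Omega,\ l\notin\Omega}}{\sqrt{|\Omega|}}
\ge\frac\kappa2\cdot\frac{\theta(1-\theta)}{\sqrt{1+\theta n}}\sum_j|q_j|(1-q_j^2)\\
&\ge\frac\kappa2\cdot\frac\mu{\sqrt8}\cdot\frac{\|\mb q-\mb e\|_1}4
=\frac\mu{16\sqrt\pi}\|\mb q-\mb e\|_1.
\end{align*}
On any line parallel to a coordinate axis, $f-F$ is continuous, and by \eqref{eq:event} it has a derivative in $[-\delta,\delta]$ at all but finitely many points. So $f-F$ is $\delta$-Lipschitz for the $\ell_1$ norm. As $1/(16\sqrt\pi)-1/250>1/40$, this proves \eqref{eq:sharp}.

\paragraph{The rule succeeds}
For each $l\in[n]$, let $\mb p_l\in\mc S^{(l)}$ be the vector returned by a run started in $\mc S^{(l)}$, and let $\mb q^{(K)}$ be the last iterate of that run. The triangle inequality for $f$, \eqref{eq:bounded} and Theorem~\ref{thm:one} give, for large $C$,
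\begin{equation}\label{eq:value}
f(\mb p_l)\le f(\mb q^{(K)})\le f(\mb e_l)+\theta nK^{-3/8}\le f(\mb e_l)+\frac{\mu\eps}{4000}.
\end{equation}
Say that a vector has \emph{type} $i$ if it is within $1/3$ of $\mb e_i$ or $-\mb e_i$. By \eqref{eq:sharp} and \eqref{eq:value}, $\mb p_l$ has type $l$. Picking a vector of type $i$ deletes every vector of type $i$. It deletes no vector of another type, because $\sqrt2-2/3>2/3$.

Suppose that fewer than $n$ vectors have been picked and that they have distinct types. Then $\mb p_l$ remains for every unused type $l$; fix one such $l$. Let $\mb q$ be the next pick, with nearest signed basis vector $\mb e=\pm\mb e_i$. Both $f(\mb e_l)$ and $f(\mb e)$ are within $\delta$ of $\kappa\theta$, so
\[
f(\mb q)\le f(\mb p_l)\le f(\mb e)+2\delta+\mu/4000.
\]
By \eqref{eq:sharp}, $\|\mb q-\mb e\|\le80/250+1/100<1/3$. Thus $\mb q$ has type $i$, and this type is unused because $\mb q$ was not deleted. Hence $\mb p_i$ remains as well, and $f(\mb q)\le f(\mb p_i)$. Now \eqref{eq:sharp} and \eqref{eq:value} give $\|\mb q-\mb e\|\le\eps/100$. By induction, the $n$ picks approximate the $n$ distinct basis vectors, up to sign, within $\eps$.\qed

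\end{document}
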